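\documentclass[a4paper,oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Varying terminal time determined by the backward state:\\ randomization and a sharp uniqueness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: In recursive control with varying terminal time, a forward-backward system is stopped when the mean of a function of the forward state reaches a level. We ask what happens when this criterion also depends on the backward state, which is itself computed from the terminal time. For Lipschitz coefficients, smooth terminal functions and criteria, and controls with bounded eighth moments, the rule may have no deterministic solution, but it always has a randomized one. Let $\theta$ be the terminal time obtained by replacing the backward state with its value under immediate stopping. If the criterion is convex in the backward state and the level is met at $\theta$ with contact of order less than $3/2$, exactly one randomized solution ends at $\theta$. There is no other solution if the level is crossed only once. At order $3/2$ there can be a continuum of solutions. The unique law is also the limit of first passage times over randomly perturbed levels as the perturbation vanishes.

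\section{Introduction}

A recursive control system on an interval $[0,\tau]$ is described by the forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{fbsde}
\begin{cases}
dX(t)=f(t,X(t),u(t))dt+\sigma(t,X(t),u(t))dW(t), & X(0)=x_0,\\
dY(t)=g(t,X(t),Y(t),Z(t),u(t))dt+Z(t)dW(t), & Y(\tau)=\Psi(X(\tau)).
\end{cases}
\end{equation}
In an investment problem, $X$ is the wealth, $\Psi(X(t))$ is the value of stopping at time $t$, and $Y(t)$ is the recursive value of carrying on until $\tau$.

Yang \cite{Y20} proposed to take for $\tau$ the first time, capped at $T$, at which $\E[\Phi(X(t))]$ reaches a level $\alpha$. Wang and Yang \cite{WY} brought this varying terminal time to the system (\ref{fbsde}) and studied its maximum principle. See also \cite{Y22} for the mean-variance model, \cite{SY} for non-convex control domains and \cite{Y25} for minimum-time problems. In these works the criterion involves the forward state only. However, an investor with recursive preferences evaluates her position by $Y$. We therefore ask whether a terminal time is determined by the rule
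\begin{equation}\label{rule}
\tau=\inf\big\{t\in[0,\tau]:\ \E[\Phi(X(t),Y(t))]\ge\alpha\big\}\wedge T,\qquad \inf\emptyset=+\infty .
\end{equation}
This is an equation for $\tau$, since $Y$ is solved backward from $\tau$. A late terminal time may raise the mean so much that the rule calls for an early stop, while an early terminal time removes the reason for stopping.

A similar circularity is known for contingent capital whose conversion is triggered by a market price. Sundaresan and Wang \cite{SW} showed that equilibria may be absent or multiple. Glasserman and Nouri \cite{GN} obtained existence and uniqueness results in continuous time when the effect of conversion is compatible with the direction in which the trigger is crossed. These triggers are pathwise, whereas (\ref{rule}) is a condition on a mean. Our remedy, stopping at a hazard rate that keeps a constraint binding, is borrowed from mixed equilibria of timing games \cite{HWW,B}. Justifying randomization by a small hidden perturbation is an idea of Harsanyi \cite{H}.

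For a criterion that is convex in $y$, randomization leads to the equation
\begin{equation}\label{mr}
\begin{gathered}
dY=g\,dt+(Y-\Psi(X))\,dK+Z\,dW,\\
\E[\Phi(X,Y)]\le\alpha,\qquad (\alpha-\E[\Phi(X,Y)])\,dK=0,
\end{gathered}
\end{equation}
where the deterministic unknown $K$ is the cumulative hazard of $\tau$. The closest equations are the BSDEs with mean reflection of Briand, Elie and Hu \cite{BEH}, where the direction of reflection is constant, and those of Briand, Cardaliaguet, Chaudru de Raynal and Hu \cite{BCCH}, where it is normal to the constraint. Their theorems do not cover (\ref{mr}). Here the direction is oblique, depends on the solution and vanishes at the end of the interval, and $K$ may explode. BSDEs with a random horizon whose intensity is given in advance are treated in \cite{KL,JMPR}. We know of no earlier study of (\ref{rule}) or (\ref{mr}).

Let $\theta$ be the terminal time of \cite{WY} for the forward criterion $x\mapsto\Phi(x,\Psi(x))$, and let $a(t)=\alpha-\E[\Phi(X(t),\Psi(X(t)))]$. Under the regularity conditions of Assumption \ref{A1}, which allow a multidimensional $Y$ and a generator depending on $Z$, our contributions are the following.

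(\textbf{i}) The rule always has a randomized solution whose support ends at $\theta$. This solution is unique if $\Phi$ is convex in $y$ and $a(t)/(\theta-t)^{3/2}\to\infty$ as $t\uparrow\theta$. Uniqueness can fail when $a(t)=(\theta-t)^{3/2}$.

(\textbf{ii}) For convex $\Phi$, suppose that two explicit rates have limits $h_*>0$ and $c_*$ at $\theta$. Then $P(\tau>\theta-r)=r^{\gamma+o(1)}$ with $\gamma=(c_*/h_*-1)^+$. If $c_*>h_*$, the terminal time has a density, even when the system contains no noise.

(\textbf{iii}) Under the hypotheses for uniqueness, the law of $\tau$ is the limit of first passage times, capped at $\theta$, over hidden random levels that tend to $\alpha$. The limit does not depend on how the level is perturbed.

Section \ref{S2} formulates the problem and states the theorems. Section \ref{S3} contains the estimates and the construction of solutions. Section \ref{S4} proves the theorems and gives examples, and Section \ref{S5} concludes.

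\section{Varying terminal time with a backward criterion}\label{S2}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$, on a probability space that also carries an independent uniform variable. Fix $T>0$. The processes $X,Y,Z$ take values in $\R^n,\R^m,\R^{m\times d}$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The control $u$ is fixed unless we say otherwise.

\begin{assumption}\label{A1}
The functions $f,\sigma,g$ are Borel. Uniformly in $t$, they are Lipschitz in $(x,y,z,u)$ and bounded at the origin. The function $\Psi:\R^n\to\R^m$ is $C^2$ with bounded first and second derivatives. The function $\Phi:\R^n\times\R^m\to\R$ is $C^3$ with bounded second and third derivatives, and $\Phi(x_0,\Psi(x_0))<\alpha$. The control is progressively measurable, and $\sup_{t\le T}\|u(t)\|_8<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
For every $x$, the function $y\mapsto\Phi(x,y)$ is convex.
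\end{assumption}

Solve the forward equation on $[0,T]$ and put $\xi=\Psi(X)$. Then $d\xi=\tilde\Psi dt+\zeta dW$, where
\[
\zeta=\Psi_x(X)\sigma,\qquad \tilde\Psi=\Psi_x(X)f+\frac12\sum_{i=1}^d\Psi_{xx}(X)[\sigma^i,\sigma^i].
\]
We define
\begin{gather*}
a(t)=\alpha-\E[\Phi(X(t),\xi(t))],\qquad \theta=\inf\{t\in[0,T]:a(t)\le0\}\wedge T,\\
\kappa(t)=\tilde\Psi(t)-g(t,X(t),\xi(t),\zeta(t),u(t)),\qquad c(t)=\E[\Phi_y(X(t),\xi(t))\cdot\kappa(t)].
\end{gather*}
Let $h(t)$ be the expected It\^o drift of $\Phi(X(t),\xi(t))$, so that $da=-h\,dt$. Note that $\theta>0$, that $a>0$ on $[0,\theta)$, and that $\sup_t\|\kappa(t)\|_4<\infty$.

\begin{assumption}\label{A3}
As $t\uparrow\theta$, we have $a(t)/(\theta-t)^{3/2}\to\infty$.
\end{assumption}

\begin{remark}
The objects $\theta$ and $h$ are the $\tau^u$ and $h^u$ of \cite{WY} for the criterion $\Phi(x,\Psi(x))$. The process $\kappa$ corresponds to the coefficient of the terminal time increment in their $\rho$-moving variational equation. Assumption \ref{A3} holds if $a(\theta)>0$. It also follows from the hypothesis of \cite{Y20,WY,SY} that $h$ is continuous and nonzero at $\theta$.
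\end{remark}

Now let $\tau$ be independent of $W$, with law $\mu$ on $[0,T]$. Write
\[
S(t)=\mu((t,T]),\qquad S(t-)=\mu([t,T]),\qquad \bar\tau=\max\operatorname{supp}\mu .
\]
We say that $\mu$ \emph{ends at} $\bar\tau$. An investor who observes $W$ and has not been stopped by time $t<\bar\tau$ has the value $Y(t)$ given by
\begin{equation}\label{reduced}
S(t)Y(t)=\int_{(t,T]}\xi\,d\mu-\int_t^{\bar\tau}S\,g(s,X,Y,Z,u)\,ds-\int_t^{\bar\tau}SZ\,dW .
\end{equation}
This is the usual reduced form of a BSDE with a random horizon (compare \cite{KL,JMPR}), and we take it as the definition. For a point mass it is the backward equation in (\ref{fbsde}). Section \ref{S3} shows that it has a unique adapted solution with $SY$ and $SZ$ square integrable. Put $N=S(Y-\xi)$ on $[0,\bar\tau)$ and $N=0$ on $[\bar\tau,T]$. This process is continuous. The monitored mean and its value just before $t$ are
\[
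M(t)=\E\Big[\Phi\Big(X(t),\xi(t)+\frac{N(t)}{S(t)}\Big)\Big],\qquad
M(t-)=\E\Big[\Phi\Big(X(t),\xi(t)+\frac{N(t)}{S(t-)}\Big)\Big].
\]
They are defined when the denominators are positive, and $M(t)=\E[\Phi(X(t),Y(t))]$.

\begin{definition}\label{def}
The law $\mu$ is \emph{consistent} if
\[
M(t)\le\alpha\ \text{ for all }t<\bar\tau,\qquad M(t-)\ge\alpha\ \text{ for $\mu$-a.e. }t<T .
\]
\end{definition}

Thus the system never runs while the mean is above the level, and it is not stopped before $T$ unless the mean has reached the level. Every deterministic solution of (\ref{rule}) gives a consistent point mass. We will sometimes use the single crossing condition
\begin{equation}\label{sc}
a(t)<0\quad\text{for all }t\in(\theta,T],
\end{equation}
which is void when $\theta=T$. Our main result is the following.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold.

(i). Every consistent law satisfies $\bar\tau\ge\theta$, and at least one ends at $\theta$. Under (\ref{sc}), every consistent law ends at $\theta$.

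(ii). If Assumptions \ref{A2} and \ref{A3} also hold, exactly one consistent law ends at $\theta$. We denote it by $\mu^u$.

(iii). There is a system with linear $f,\sigma,g,\Psi,\Phi$, with $\theta=T$ and with $a(t)=(\theta-t)^{3/2}$, for which a continuum of consistent laws end at $\theta$.
\end{theorem}

The second theorem describes $\mu^u$ near $\theta$ when the level is met transversally.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $a(\theta)=0$, and that $h(t)\to h_*>0$ and $c(t)\to c_*$ as $t\uparrow\theta$. Then Assumption \ref{A3} holds, $\mu^u$ is absolutely continuous on $[0,\theta)$, and
\begin{equation}\label{rv}
\lim_{r\downarrow0}\frac{S(\theta-\lambda r)}{S(\theta-r)}=\lambda^\gamma\quad\text{for all }\lambda>0,\qquad \gamma=\Big(\frac{c_*}{h_*}-1\Big)^+ .
\end{equation}
In particular, $S(\theta-r)=r^{\gamma+o(1)}$. Moreover, the following hold.

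(i). If $c_*<h_*$, then $\theta$ is an atom of $\mu^u$ and an isolated point of its support.

(ii). If $c_*>h_*$, then $\mu^u$ is absolutely continuous on $[0,T]$. If also (\ref{sc}) holds, the rule (\ref{rule}) has no deterministic solution.
\end{theorem}

The third theorem derives Definition \ref{def} from first passage rules. Replace $\alpha$ by a random level $A$ that the investor does not observe. We say that $\tau$ \emph{obeys the rule with level $A$ and cap $T_0$} if $(A,\tau)$ is independent of $W$, $\tau\le T_0$, and almost surely
\begin{equation}\label{obey}
M(t)\le A\ \text{ for all }t<\tau,\qquad M(\tau-)\ge A\ \text{ if }\tau<T_0 .
\end{equation}
Here $M$ is computed from the law of $\tau$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i). Let $\varepsilon>0$, and let $A$ be uniform on $[\alpha+\varepsilon,\alpha+2\varepsilon]$ and independent of $W$. There is a function $\tau$ of $A$ that obeys the rule with level $A$ and cap $\theta$, and satisfies
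\[
\tau=\inf\{t<\theta:\ M(t)\ge A\}\wedge\theta\qquad\text{a.s.}
\]

(ii). Let Assumption \ref{A3} also hold. Take $T_0=\theta$, or take $T_0=T$ and assume (\ref{sc}). Let $A_j\to\alpha$ in probability, and let the controls $u_j$ satisfy
\begin{equation}\label{uconv}
\E\int_0^T|u_j-u|^2dt\to0,\qquad \sup_{j,t}\|u_j(t)\|_8<\infty .
\end{equation}
If $\tau_j$ obeys the rule with level $A_j$ and cap $T_0$ under the control $u_j$, then the law of $\tau_j$ converges weakly to $\mu^u$.
\end{theorem}

\begin{remark}
If $\Phi$ does not depend on $y$, the only consistent law ending at $\theta$ is the point mass at $\theta$, so we recover the terminal time of \cite{WY}. With $A_j=\alpha$ and $T_0=T$, Theorem \ref{T3}(ii) gives continuity of the terminal time with respect to the control. This is the counterpart of \cite[Lemma 3.1]{WY}. Our proofs do not use the results of \cite{WY}.
\end{remark}

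\section{Preliminary results}\label{S3}

Assumption \ref{A1} is in force from now on. The constant $C$ may depend on the data and on the moment bound for the control, but never on $\mu$. Let $L$ be a Lipschitz constant of $g$. For a pair of processes on an interval $J$, put
\[
\|(D,U)\|_{p,J}=\Big\|\sup_J|D|\Big\|_p+\Big\|\Big(\int_J|U|^2ds\Big)^{1/2}\Big\|_p .
\]
We begin with the standard a priori estimate for BSDEs (compare \cite{BDHPS}), in a form that is uniform in the hazard.

\begin{lemma}\label{apriori}
Let $p\in\{2,4\}$ and $0\le t<t_1\le T$. Suppose that adapted processes satisfy
\[
dD=\varphi\,ds+D\,dK+dB+U\,dW\quad\text{on }[t,t_1),\qquad |\varphi|\le L(|D|+|U|),
\]
where $K$ is scalar, continuous and nondecreasing, and $B$ is continuous with locally finite variation. Suppose that $\|(D,U)\|_{p,[t,s]}<\infty$ for $s<t_1$ and that $\|D(s)\|_p\to0$ as $s\uparrow t_1$. Then
\[
\|(D,U)\|_{p,[t,t_1)}\le C\Big\|\int_t^{t_1}|dB|\Big\|_p ,
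\]
with $C$ depending only on $L$ and $T$.
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Fix $t_2\in(t,t_1)$ and set
\[
D^*=\sup_{[t,t_2]}|D|,\qquad \Xi=|D(t_2)|^2+D^*\int_t^{t_2}|dB| .
\]
Apply It\^o's formula to $e^{\beta s}|D(s)|^2$ with $\beta=2L+2L^2$. The term in $dK$ has a favourable sign, so
\[
|D(s)|^2+\frac12\int_s^{t_2}|U|^2dv\le C\Xi-2\int_s^{t_2}e^{\beta v}D\cdot U\,dW .
\]
The stochastic integral is a martingale increment. For $p=2$, taking expectations bounds $\E\int|U|^2$ by $C\E\Xi$, and the Burkholder--Davis--Gundy inequality then gives the same bound for $\E(D^*)^2$. For $p=4$, we have $|D(s)|^2\le C\E[\Xi|\mathcal F_s]$, so Doob's inequality gives $\|D^*\|_4^2\le C\|\Xi\|_2$. Taking $L^2$ norms at $s=t$ and using It\^o's isometry then bounds $\|\int|U|^2\|_2$ by $C\|\Xi\|_2$.

In both cases $\|(D,U)\|_{p,[t,t_2]}^2\le C\|\Xi\|_{p/2}$. Absorb $D^*$ by the inequalities of H\"older and Young, and let $t_2\uparrow t_1$.
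\end{proof}

We next solve (\ref{reduced}). Set
\[
F(t,y,z)=\tilde\Psi(t)-g(t,X(t),\xi(t)+y,\zeta(t)+z,u(t)).
\]
Let $F^S(t,y,z)=S(t)F(t,y/S(t),z/S(t))$ if $S(t)>0$, and $F^S=0$ otherwise. Integration by parts gives $S(t)\xi(t)=\int_{(t,T]}\xi\,d\mu-\int_t^TS\,d\xi$. Hence, with $V=S(Z-\zeta)$, equation (\ref{reduced}) is equivalent to
\begin{equation}\label{NV}
N(t)=\int_t^TF^S(s,N,V)\,ds-\int_t^TV\,dW .
\end{equation}
The generator is $L$-Lipschitz and $F^S(t,0,0)=S(t)\kappa(t)$. A Lipschitz BSDE with data in $L^p$, $p>1$, has a unique solution with finite norm $\|\cdot\|_{p,[0,T]}$; see \cite{BDHPS}. This applies to (\ref{NV}) with $p=2$ and $p=4$, and the solution vanishes on $[\bar\tau,T]$. Since $S$ is nonincreasing, Lemma \ref{apriori} with $K=0$ gives
\begin{equation}\label{Nbound}
\|N(t)\|_4\le C\,S(t)(\bar\tau-t),\qquad t\le\bar\tau .
\end{equation}

\begin{lemma}\label{cont}
Let $\mu_j\to\mu$ weakly and let $u_j$ satisfy (\ref{uconv}). Then the corresponding solutions of (\ref{NV}) satisfy $\|(N_j-N,V_j-V)\|_{2,[0,T]}\to0$.
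\end{lemma}

\begin{proof}
By Lemma \ref{apriori}, it suffices to show that $F_j^{S_j}(t,N,V)-F^S(t,N,V)\to0$ in $L^2(dt\otimes dP)$. We have $\|\sup_t|X_j-X|\|_2\to0$, so $\xi_j,\zeta_j,\tilde\Psi_j$ converge in measure. Also $S_j\to S$ almost everywhere. Thus the difference tends to zero in measure on $\{S>0\}$. On $\{S=0\}$ it equals $S_j\kappa_j$, which also tends to zero in measure. The difference is bounded by $C(|\kappa_j|+|\kappa|+|N|+|V|)$, and the squares of these bounds are uniformly integrable.
\end{proof}

To treat fixed and random levels together, let $Q:[0,1]\to[\alpha,\infty)$ be continuous and let $T_0\in[\theta,T]$. For a law $\mu$ on $[0,T_0]$, define
\[
\Gamma(t,s)=\E\big[\Phi\big(X(t),\xi(t)+N(t)/s\big)\big]-Q(s),\qquad 0<s\le1 .
\]
Call $\mu$ \emph{$(Q,T_0)$-consistent} if
\begin{equation}\label{Qcons}
\Gamma(t,S(t))\le0\ \text{ for all }t<\bar\tau,\qquad \Gamma(t,S(t-))\ge0\ \text{ for $\mu$-a.e. }t<T_0 .
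\end{equation}
Definition \ref{def} is the case $Q\equiv\alpha$, $T_0=T$. We will use the quantile function $q(v)=\inf\{t:S(t)\le v\}$, $0<v<1$. It maps Lebesgue measure to $\mu$, and $S(q(v))\le v\le S(q(v)-)$.

\begin{lemma}\label{closed}
In the setting of Lemma \ref{cont}, let the laws $\mu_j$ be carried by $[0,T_0]$. Suppose that, for every $\eta>0$,
\begin{equation}\label{approx}
\int_0^{\bar\tau_j}S_j(t)\mathbf 1_{\{\Gamma_j(t,S_j(t))>\eta\}}dt\to0,\qquad
\mu_j\{t<T_0:\Gamma_j(t,S_j(t-))<-\eta\}\to0 .
\end{equation}
Then $\mu$ is $(Q,T_0)$-consistent.
\end{lemma}

\begin{proof}
The gradient of $\Phi$ has linear growth. Hence $\Gamma$ is continuous, and by Lemma \ref{cont} we have $\Gamma_j\to\Gamma$ uniformly on compact subsets of $[0,T]\times(0,1]$.

If $t<\bar\tau$ is a continuity point of $S$ and $\Gamma(t,S(t))>\eta$, the first integrand in (\ref{approx}) tends to $S(t)>0$. By Fatou's lemma, $\Gamma(t,S(t))\le0$ for almost every $t<\bar\tau$. Right continuity extends this to all $t<\bar\tau$.

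For the second condition, recall that $q_j\to q$ almost everywhere. By (\ref{approx}), we may pass to a subsequence such that
\[
\liminf_j\Gamma_j\big(q_j(v),S_j(q_j(v)-)\big)\ge0\quad\text{for a.e. $v$ with }q(v)<T_0 .
\]
We have $S_j(q_j(v)-)\ge v$, and weak convergence gives $\limsup_jS_j(q_j(v)-)\le S(q(v)-)$. So for almost every such $v$ there is an $s$ with
\[
v\le s\le S(q(v)-),\qquad \Gamma(q(v),s)\ge0 .
\]
If $q(v)$ is not an atom of $\mu$, then $s=v=S(q(v)-)$, as required. If $t<T_0$ is an atom, then $q=t$ on $(S(t),S(t-))$. Letting $v\uparrow S(t-)$ outside the null set gives $\Gamma(t,S(t-))\ge0$.
\end{proof}

\begin{lemma}\label{exist}
A $(Q,T_0)$-consistent law exists, and every such law has $\bar\tau\ge\theta$. If $Q\equiv\alpha$, then also $a(\bar\tau)\ge0$.
\end{lemma}

\begin{proof}
Fix $j\ge1$. Consider the nonincreasing $j$-Lipschitz functions $S$ on $[0,T_0]$ with $S(0)=1$ and $S\ge e^{-jT_0}$. They form a compact convex subset of $C[0,T_0]$. Each of them is, on $[0,T_0)$, the survival function of a law whose remaining mass is at $T_0$. The map
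\[
S\longmapsto\exp\Big(-j\int_0^{\cdot}\big(\Gamma(t,S(t))^+\wedge1\big)dt\Big)
\]
sends this set to itself and is continuous by Lemma \ref{cont}. Schauder's theorem gives a fixed point $S_j$.

The law $\mu_j$ has density $j(\Gamma_j(t,S_j(t))^+\wedge1)S_j(t)$ on $[0,T_0)$. Its mass is at most one, so the first quantity in (\ref{approx}) is at most $1/(j(\eta\wedge1))$. The second quantity is zero. By Lemma \ref{closed}, any weak limit point of $(\mu_j)$ is $(Q,T_0)$-consistent.

Now let $\mu$ be any $(Q,T_0)$-consistent law, and suppose that $\bar\tau<\theta$. Every neighbourhood of $\bar\tau$ has positive mass, so there are $t_i\le\bar\tau$ with $t_i\to\bar\tau$, $S(t_i-)>0$ and $M(t_i-)\ge\alpha$. But (\ref{Nbound}) gives $M(t_i-)\to\alpha-a(\bar\tau)<\alpha$, a contradiction. Finally, (\ref{Nbound}) gives $M(t)\to\alpha-a(\bar\tau)$ as $t\uparrow\bar\tau$, which proves the last assertion.
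\end{proof}

The next two lemmas use convexity.

\begin{lemma}\label{atoms}
Let Assumption \ref{A2} hold, and let $Q(s)=\alpha+\varepsilon(2-s)$ with $\varepsilon\ge0$. A $(Q,T_0)$-consistent law has no atom in $[0,\theta)$.
\end{lemma}

\begin{proof}
Fix $t<\theta$, so that $S(t)>0$ by Lemma \ref{exist}. The function $\psi(\lambda)=\E[\Phi(X(t),\xi(t)+\lambda N(t))]$ is convex, and
\[
s\Gamma(t,s)=s\big(\psi(1/s)-\psi(0)\big)-s\,a(t)-\varepsilon s(2-s).
\]
The first term is nonincreasing in $s$ and $a(t)>0$. Thus $s\Gamma(t,s)$ is strictly decreasing on $(0,1]$. At an atom we would have $S(t)<S(t-)$ and $\Gamma(t,S(t))\le0\le\Gamma(t,S(t-))$, which is impossible.
\end{proof}

In the rest of this section, Assumption \ref{A2} holds and $\mu$ is a consistent law ending at $\theta$. On $[0,\theta)$ put
\[
K=-\log S,\qquad D=Y-\xi=N/S,\qquad U=Z-\zeta=V/S .
\]
By Lemma \ref{atoms}, $K$ is continuous and $K(0)=0$. Equation (\ref{NV}) becomes
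\begin{equation}\label{DU}
dD=-F(t,D,U)\,dt+D\,dK+U\,dW,
\end{equation}
which is the equation in (\ref{mr}). By (\ref{Nbound}), we can apply Lemma \ref{apriori} with $dB=-\kappa\,dt$. It gives
\begin{equation}\label{DUbound}
\|(D,U)\|_{4,[t,\theta)}\le C(\theta-t),\qquad 0\le t<\theta .
\end{equation}
For any pair $(D,U)$ satisfying (\ref{DUbound}), write $Y=\xi+D$ and $Z=\zeta+U$, and let $\Sigma$ be the matrix with blocks $\sigma$ above $Z$. Define
\begin{align*}
b(t)&=\E\Big[\Phi_x(X,Y)\cdot f+\Phi_y(X,Y)\cdot g(t,X,Y,Z,u)+\tfrac12\operatorname{tr}\big(\Sigma^\top\nabla^2\Phi(X,Y)\Sigma\big)\Big],\\
w(t)&=a(t)+\E\big[\Phi(X,\xi)-\Phi(X,Y)+\Phi_y(X,Y)\cdot D\big].
\end{align*}
A prime will always refer to a second pair, and $\delta$ to a difference, as in $\delta b=b-b'$.

\begin{lemma}\label{bw}
Let $(D,U)$ and $(D',U')$ satisfy (\ref{DUbound}). For $0\le t<t_1\le\theta$,
\begin{gather}
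a(t)\le w(t)\le a(t)+C(\theta-t)^2,\qquad |\delta w(t)|\le C(\theta-t)\|\delta D(t)\|_2,\label{west}\\
\int_t^\theta|b|\,ds\le C(\theta-t),\qquad \int_t^{t_1}|\delta b|\,ds\le C\omega(t,t_1)\|(\delta D,\delta U)\|_{2,[t,t_1)},\label{best}
\end{gather}
where $\omega(t,\theta)\le C(\theta-t)^{1/2}$ and $\omega(t,t_1)\to0$ as $t\uparrow t_1$.
\end{lemma}

\begin{proof}
The expression under the expectation in $w$ is nonnegative by convexity. It vanishes at $D=0$, and its gradient in $D$ is $\Phi_{yy}(X,\xi+D)D$. Together with (\ref{DUbound}), this proves (\ref{west}).

Put
\[
H=1+|X|+|u|+|D|+|D'|+|U|+|U'|,\qquad \omega(t,t_1)=\Big\|\Big(\int_t^{t_1}H^2ds\Big)^{1/2}\Big\|_4 .
\]
The two properties of $\omega$ follow from (\ref{DUbound}), the moment bounds and dominated convergence. The bounds on the derivatives of $\Phi$ give
\[
|b|\le C\,\E[H^2],\qquad |\delta b|\le C\,\E\big[H^2|\delta D|+H|\delta U|\big].
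\]
Integrate in time and use the Cauchy--Schwarz inequality. Since $\omega$ is bounded, we obtain (\ref{best}).
\end{proof}

\begin{lemma}\label{hazard}
Put $G=\alpha-M\ge0$ and $\ell=-b\mathbf 1_{\{G=0\}}$. On $[0,\theta)$ we have $\ell\ge0$ a.e., and
\begin{equation}\label{G}
dK=k\,dt\quad\text{with }k=\ell/w,\qquad dG=-(b+\ell)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula gives $dG=-b\,dt-\E[\Phi_y(X,Y)\cdot D]\,dK$; the stochastic integral is a martingale by (\ref{DUbound}). Since $dK=d\mu/S$, consistency shows that $dK$ is carried by $\{G=0\}$. On this set $\E[\Phi_y(X,Y)\cdot D]=w$, by the definitions of $a$ and $w$. Therefore $dG=-b\,dt-w\,dK$.

The Stieltjes measure of a continuous function of locally finite variation vanishes on each of its level sets. Multiplying by $\mathbf 1_{\{G=0\}}$ thus gives $w\,dK=\ell\,dt$. As $w\ge a>0$, the assertions follow.
\end{proof}

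The last lemma is the $L^1$ estimate for the derivative of a one-dimensional reflection term. It is familiar from the theory of the play operator; see \cite{BS}. It allows us to compare two hazard rates, and not only their integrals.

\begin{lemma}\label{L1}
Let $\mu,\mu'$ be consistent laws ending at $\theta$. Let $t<t_1\le\theta$, and suppose that $\delta G(s)\to0$ as $s\uparrow t_1$. Then
\[
\int_t^{t_1}|\delta\ell|\,ds\le\int_t^{t_1}|\delta b|\,ds .
\]
\end{lemma}

\begin{proof}
Where $G>G'$ we have $\ell=0$, so $\delta\ell\le0$. Where $G<G'$ we have $\delta\ell\ge0$. Almost everywhere on $\{G=G'\}$, the derivatives of $\delta G$ and $|\delta G|$ vanish, so $\delta\ell=-\delta b$. In all three cases (\ref{G}) gives
\[
\frac{d}{ds}|\delta G|\ge|\delta\ell|-|\delta b|\qquad\text{a.e.}
\]
Integrate over $[t,t_1)$.
\end{proof}

\section{Existence, uniqueness and law of the terminal time}\label{S4}

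\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
\textbf{We first prove (i).} Let $\mu$ be an $(\alpha,\theta)$-consistent law. It exists and ends at $\theta$ by Lemma \ref{exist}. If $\theta<T$ and $\theta$ is an atom, then $N(\theta)=0$ and $M(\theta-)=\alpha-a(\theta)=\alpha$. Hence $\mu$ is consistent. Lemma \ref{exist} also shows that every consistent law has $\bar\tau\ge\theta$ and $a(\bar\tau)\ge0$. Under (\ref{sc}), this forces $\bar\tau=\theta$.

\textbf{Next we prove (ii).} Let $\mu,\mu'$ be consistent laws ending at $\theta$, and set
\[
\Delta(t)=\|(\delta D,\delta U)\|_{2,[t,\theta)} .
\]
This function is nonincreasing, and $\Delta(t)\le C(\theta-t)$ by (\ref{DUbound}). Let $t_1$ be either $\theta$ or a point of $(0,\theta)$ with $\Delta(t_1)=0$. In both cases $\|\delta D(s)\|_2$ and $\delta G(s)$ tend to zero as $s\uparrow t_1$. By (\ref{DU}) and Lemma \ref{hazard},
\[
d\,\delta D=-\big(F(s,D,U)-F(s,D',U')\big)ds+\delta D\,dK+D'\,\delta k\,ds+\delta U\,dW .
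\]
Lemma \ref{apriori} and (\ref{DUbound}) give $\Delta(t)\le C\int_t^{t_1}(\theta-s)|\delta k|\,ds$. Since $w,w'\ge a$ and $0\le\ell'\le|b'|$,
\[
|\delta k|\le\frac{|\delta\ell|}{a}+\frac{|b'|\,|\delta w|}{a^2}.
\]
Using (\ref{west}), we obtain
\begin{equation}\label{key1}
\Delta(t)\le C\int_t^{t_1}\Big(\frac{\theta-s}{a(s)}|\delta\ell(s)|+\frac{(\theta-s)^2}{a(s)^2}|b'(s)|\Delta(s)\Big)ds .
\end{equation}
On the other hand, Lemma \ref{L1} and (\ref{best}) give
\begin{equation}\label{key2}
\int_t^{t_1}|\delta\ell|\,ds\le C\omega(t,t_1)\Delta(t).
\end{equation}

Take $t_1=\theta$ and let $\eta\in(0,1)$. By Assumption \ref{A3}, there is $r_0\in(0,\theta)$ such that $a(\theta-r)\ge r^{3/2}/\eta$ for $0<r\le r_0$. The number
\[
\Lambda=\sup_{0<r\le r_0}\Delta(\theta-r)/r
\]
is finite. By (\ref{key2}), $\int_{\theta-r}^\theta|\delta\ell|\,ds\le C\Lambda r^{3/2}$ for $r\le r_0$. A dyadic decomposition then gives
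\[
\int_{\theta-r}^\theta\frac{|\delta\ell(s)|}{(\theta-s)^{1/2}}\,ds\le C\Lambda\sum_{i\ge0}(2^{-i-1}r)^{-1/2}(2^{-i}r)^{3/2}\le C\Lambda r .
\]
So, at $t=\theta-r$, the first term in (\ref{key1}) is at most $C\eta\Lambda r$. The second is at most
\[
C\eta^2\Lambda\int_{\theta-r}^\theta|b'|\,ds\le C\eta^2\Lambda r .
\]
Thus $\Lambda\le C\eta\Lambda$, where $C$ does not depend on $\eta$ or $r_0$. For small $\eta$ we get $\Lambda=0$, and $\Delta$ vanishes near $\theta$.

Now take $t_1=\inf\{t:\Delta(t)=0\}<\theta$. Continuity of $\delta D$ gives $\Delta(t_1)=0$. Suppose that $t_1>0$. The function $a$ has a positive minimum on $[0,t_1]$, so (\ref{key1}) and (\ref{key2}) yield a constant $C_1$ such that
\[
\Delta(t)\le C_1\Big(\omega(t,t_1)+\int_t^{t_1}|b'|\,ds\Big)\Delta(t),\qquad t<t_1 .
\]
The bracket tends to zero as $t\uparrow t_1$. Hence $\Delta(t)=0$ for some $t<t_1$, a contradiction.

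Therefore $(D,U)=(D',U')$ on $[0,\theta)$. The functions $G,b,w$ are then the same for both laws, and (\ref{G}) gives $K=K'$. Both laws are carried by $[0,\theta]$, so $\mu=\mu'$.

\textbf{Finally we prove (iii).} Take $n=m=d=1$, $T=1$, $\alpha=0$, $x_0=-1$, a control $u=(u^1,u^2)$, and
\[
f=u^1,\qquad\sigma=0,\qquad g=-z-u^2,\qquad\Psi=0,\qquad\Phi(x,y)=x+y .
\]
For $s<1$ choose
\[
u^1(s)=\tfrac32(1-s)^{1/2},\qquad u^2(s)=6(1-s)^{1/2}-12(1-s)^{3/2}\int_0^s\frac{dW(\rho)}{(1-\rho)^2},
\]
and put $u(1)=0$. The variable $u^2(s)$ is Gaussian, with mean in $[0,6]$ and variance at most $48$. So Assumption \ref{A1} holds. We have $a(t)=-X(t)=(1-t)^{3/2}$ and $\theta=1$.

The generator of (\ref{NV}) is $Su^2+V$. Let $\tilde\E$ denote expectation under the measure for which $W(t)-t$ is a Brownian motion. For a law ending at $1$, we have $N(t)=\int_t^1S(s)\tilde\E[u^2(s)|\mathcal F_t]\,ds$. With $r=1-t$ and $v=1-s$,
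\[
\E\big[\tilde\E[u^2(s)|\mathcal F_t]\big]=6v^{1/2}-12v^{3/2}\Big(\frac1v-\frac1r\Big)=-6v^{1/2}+\frac{12v^{3/2}}{r}.
\]
If $S(t)=r^p$ with $p>0$, it follows that
\[
\E[N(t)]=\Big(\frac{12}{p+5/2}-\frac{6}{p+3/2}\Big)r^{3/2}S(t).
\]
The bracket equals $1$ for both $p=1/2$ and $p=3/2$. Since $N$ is linear in $S$, each survival function
\[
S(t)=(1-\lambda)(1-t)^{1/2}+\lambda(1-t)^{3/2},\qquad0\le\lambda\le1,
\]
satisfies $\E[N(t)]=r^{3/2}S(t)$. This means that $M\equiv\alpha$ on $[0,1)$, so all these laws are consistent.
\end{proof}

\begin{remark}
The exponent $3/2$ comes from the dependence on $Z$. An error of size $r$ in the $L^2$ norm of $Z$ over $[\theta-r,\theta)$ can move the mean by $r^{3/2}$. Assumption \ref{A3} makes this negligible compared with $a(\theta-r)$, and in (iii) the two are of the same order.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
We have $a(\theta-r)=h_*r+o(r)$, so Assumption \ref{A3} holds. Absolute continuity on $[0,\theta)$ follows from Lemma \ref{hazard}. By (\ref{west}), $w(\theta-r)=h_*r+o(r)$.

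For the pair $(D',U')=(0,0)$, the function $b'$ equals $h-c$. Hence (\ref{best}) and (\ref{DUbound}) give
\[
\int_{\theta-r}^\theta b\,ds=\int_{\theta-r}^\theta(h-c)\,ds+O(r^{3/2})=(h_*-c_*)r+o(r).
\]
Put $I(r)=\int_{\theta-r}^\theta\ell\,ds$. Since $G(\theta-)=a(\theta)=0$, equation (\ref{G}) gives
\begin{equation}\label{sk}
G(\theta-r)=\int_{\theta-r}^\theta b\,ds+I(r)\ge0 .
\end{equation}
The function $I$ is continuous and nondecreasing, and it increases only where the left side vanishes. By Skorokhod's reflection lemma,
\[
I(r)=\max_{0\le v\le r}\Big(-\int_{\theta-v}^\theta b\,ds\Big)=(c_*-h_*)^+r+o(r).
\]
For $\lambda>1$, integration by parts now gives
\[
\log\frac{S(\theta-\lambda r)}{S(\theta-r)}=\int_r^{\lambda r}\frac{dI(v)}{w(\theta-v)}
=\frac{1+o(1)}{h_*}\Big(\frac{I(\lambda r)}{\lambda r}-\frac{I(r)}r+\int_r^{\lambda r}\frac{I(v)}{v^2}dv\Big)\to\gamma\log\lambda .
\]
The case $\lambda<1$ follows by taking reciprocals. This proves (\ref{rv}). Summing over dyadic scales and using monotonicity gives $S(\theta-r)=r^{\gamma+o(1)}$.

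\textbf{In case (i)}, (\ref{sk}) shows that $G(\theta-r)>0$ for small $r>0$. So $\mu^u$ has no mass on an interval $(\theta-r_0,\theta)$. As $\theta$ belongs to the support, it is an isolated atom.

\textbf{In case (ii)}, $\gamma>0$, so $S(\theta-)=0$ and $\mu^u$ is absolutely continuous. Under (\ref{sc}) it is the only consistent law. A deterministic solution of (\ref{rule}) would give a second one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
\textbf{For (i)}, take $Q(s)=\alpha+\varepsilon(2-s)$. Lemmas \ref{exist} and \ref{atoms} give a $(Q,\theta)$-consistent law $\mu$ that ends at $\theta$ and has no earlier atom. The variable $v=Q^{-1}(A)$ is uniform on $(0,1)$, so $\tau=q(v)$ has law $\mu$. If $t<\tau$, then $S(t)>v$ and
\[
M(t)\le Q(S(t))<Q(v)=A .
\]
If $\tau<\theta$, then $S(\tau)=S(\tau-)=v$, and almost surely $M(\tau)=M(\tau-)\ge Q(v)=A$. This proves both assertions.

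\textbf{For (ii)}, take $Q\equiv\alpha$ and let $\mu_j$ be the law of $\tau_j$. If $M_j(t)>\alpha+\eta$, then (\ref{obey}) gives $S_j(t)\le P(A_j>\alpha+\eta)$. So the first quantity in (\ref{approx}) is at most $T\,P(A_j>\alpha+\eta)$. The second is at most $P(A_j<\alpha-\eta)$. By Lemma \ref{closed}, every weak limit point of $(\mu_j)$ is $(\alpha,T_0)$-consistent for the control $u$.

For either choice of $T_0$, the proof of Theorem \ref{T1}(i) shows that such a law is consistent and ends at $\theta$. It therefore equals $\mu^u$. The set of laws on $[0,T]$ is weakly compact, so the whole sequence converges.
\end{proof}

We illustrate the theorems on the example of \cite{WY}.

\begin{example}
Take $n=m=d=1$, $T=\alpha=1$, $x_0=0$, $f=x+u$, $\sigma=0$, $g=x+y+u$, $\Psi=0$ and $u\equiv1$, as in \cite{WY}. Replace their criterion $\Phi(x)=x$ by
\[
\Phi(x,y)=x-\lambda y,\qquad\lambda\ge0 .
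\]
Then $X(t)=e^t-1$, $a(t)=2-e^t$ and $\theta=\log2$, and (\ref{sc}) holds. We have $h_*=2$, $c_*=2\lambda$ and $\gamma=(\lambda-1)^+$. For a law ending at $\theta$, equation (\ref{NV}) gives $N(t)=-e^t\int_t^\theta S\,ds$. Therefore
\begin{equation}\label{ex}
e^{-t}\big(1-M(t)\big)=2e^{-t}-1-\frac{\lambda}{S(t)}\int_t^\theta S(s)\,ds .
\end{equation}
For $S=1$, the right side is $e^r-1-\lambda r$, where $r=\theta-t$. If $\lambda\le1$, this is positive for $r>0$, and the terminal time is still $\log2$.

If $\lambda>1$, put $\psi(t)=e^t(2-e^t)^{\lambda-1}$ and $t_\lambda=(\log(2/\lambda))^+$. The function $\psi$ decreases on $[t_\lambda,\theta]$, so
\[
S(t)=\psi(t\vee t_\lambda)/\psi(t_\lambda),\qquad0\le t\le\theta,
\]
is a survival function. Since $\int_t^\theta\psi\,ds=(2-e^t)^\lambda/\lambda$, the right side of (\ref{ex}) vanishes on $[t_\lambda,\theta)$. On $[0,t_\lambda)$ its derivative is $\lambda-2e^{-t}<0$, so it is positive there. This law is therefore consistent, and by Theorem \ref{T1} it is the only one.

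For $\lambda=2$ we obtain $P(\tau\le t)=X(t)^2$ on $[0,\theta]$. All the data are deterministic, yet $X(\tau)^2$ is uniform on $[0,1]$.
\end{example}

\begin{example}
Neither convexity nor (\ref{sc}) can simply be dropped from Theorem \ref{T1}. In both cases below, $n=m=1$, $\sigma=0$ and $\Psi=0$.

(a) Let $T=2$, $\alpha=0$, $f=0$, $g=-1$ and $\Phi=-(y-1)^2$. Then $a\equiv1$, $\theta=2$ and $Y(t)=\int_t^2S\,ds/S(t)$, and $M\le\alpha$ for every law. For any $t_0\in[0,1]$, stop at hazard rate $1$ on $[t_0,1]$ and put the remaining mass at $2$. Then $Y=1$ on $[t_0,1]$, so each of these laws is consistent and ends at $\theta$.

(b) Let $T=\pi$, $\alpha=1/2$, $X(t)=\sin t$, $g=1$ and $\Phi=x+y$. A deterministic terminal time $\tau$ gives $M(t)=\sin t-(\tau-t)$. Both $\tau=\theta=\pi/6$ and $\tau=\pi$ solve (\ref{rule}).
\end{example}

\section{Conclusion}\label{S5}

When the stopping criterion of \cite{WY} depends on the backward state, the terminal time may have to be random. For a criterion that is convex in the backward state, there is exactly one consistent law ending at the forward terminal time $\theta$, provided the level is met with contact of order less than $3/2$. This order cannot be improved. The law is the limit of first passage times over slightly uncertain levels, and under single crossing it depends continuously on the control.

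We have considered only terminal times that are independent of the Brownian motion, and we have not derived optimality conditions. A maximum principle for the resulting control problem would require the variation of $\mu^u$ with respect to $u$, which we leave open.

\end{document}
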